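# How many columns does factored quantum state tomography need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex tomography writes an $n$-qubit density matrix as $AA^\dagger$, with $A$ of size $2^n\times r$, and runs projected gradient descent on $A$. Its guarantees rest on a restricted isometry property. The outcome frequencies of Pauli measurements violate that property by an exponential factor, even when all $3^n$ settings are used. We ask how many columns $r$ are needed to fit these frequencies without being trapped.

For least squares on the square roots of the frequencies, we prove that $70n$ columns suffice for *every* pure state. There is no spurious local minimum, and the iteration converges to the state from almost every starting point. For a design with only $2n+1$ settings, a constant number of columns removes all spurious minima. With all $3^n$ settings, one column is not enough. Nor does the guarantee extend to rank two: some rank-two states, exponentially close to pure, have spurious minima with $2^{\Omega(n)}$ columns. This last result also holds for ordinary least squares and for maximum likelihood.

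## I. Introduction

Quantum state tomography (QST) turns measurement records into a density matrix. For $n$ qubits this matrix has dimension $d=2^n$, and optimizing over it directly soon becomes expensive. Since experiments usually aim at pure states, a common remedy is to write $\rho=AA^\dagger$ with a thin factor $A\in\mathbb C^{d\times r}$ [2]. The price is that the problem is no longer convex.

Kyrillidis *et al.* [1] analyzed this approach under the name Projected Factored Gradient Descent (`ProjFGD`). Their data are expectation values of random Pauli observables, which satisfy the restricted isometry property (RIP) [3]. Under RIP, $r$ can be taken equal to the rank of the state. They conjectured that their results extend to other informationally complete measurements, and they pointed out that factored maximum likelihood had no rigorous analysis.

A laboratory measures each qubit in the $X$, $Y$ or $Z$ basis and records how often each bit string occurs. These frequencies determine the state, but the map from states to frequencies is very far from an isometry. This suggests a question about the one structural parameter of `ProjFGD`:

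*If the algorithm is given the exact frequencies of all $3^n$ Pauli settings, how many columns must $A$ have for every local minimum to be global?*

The answer depends sharply on the rank of the state. We consider ordinary least squares, maximum likelihood, and least squares on the square roots of the frequencies, which is the usual way to equalize the variance of counts. We prove the following.

- For the square-root loss, $r=70\log_2 d$ suffices for every pure state. No incoherence, randomness or conditioning assumption is made, and the guarantee is stable under arbitrary errors in the data.
- For both least-squares losses, $r=1$ fails for an explicit pure state.
- For all three losses, every $r$ between $2$ and $d^{c}$ fails for some highly pure state of rank two. Here $c>0$ is an absolute constant.

Read as a statement about local minima, the conjecture of [1] is therefore false for the most common complete measurement. For pure states it can be repaired with logarithmically many columns.

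## II. Quantum state tomography setup

A measurement is a finite family of nonzero vectors $\phi_z\in\mathbb C^d$, $z\in\Omega$, with $\sum_z\phi_z\phi_z^\dagger=I$. Its sensing map is $\mathcal M(\rho)_z=\phi_z^\dagger\rho\,\phi_z$. If the Pauli setting $s\in\{X,Y,Z\}^n$ is used with probability $\pi_s$, then $z=(s,b)$ and $\phi_z=\sqrt{\pi_s}\,|s,b\rangle$, where $|s,b\rangle$ is the product eigenvector with outcome $b$. We consider two designs.

- The **full design** uses all $3^n$ settings with equal probability.
- The **star design** picks a uniformly random qubit, measures it in a uniformly random Pauli basis, and measures the other qubits in the $Z$ basis. It has $2n+1$ settings.

Write $\Delta_S$ for the partial trace of a matrix $\Delta$ onto a set $S$ of qubits. On one qubit, the six Pauli eigenprojectors satisfy $\sum_\Pi \Pi\,\mathrm{Tr}(\Pi\Delta)=\Delta+\mathrm{Tr}(\Delta)I$. Taking tensor products gives a known identity for the full design (see [4]):

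$$
6^n\|\mathcal M(\Delta)\|_2^2=(2/3)^n\sum_{S\subseteq[n]}\|\Delta_S\|_F^2. \tag{1}
$$

In particular, $\mathcal M$ is injective. For the difference of the states $|0^n\rangle$ and $|1^n\rangle$, the sum in (1) is $2(d-1)$. For the difference of the two GHZ states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$, it is $2$. The condition number on rank-two matrices is thus at least $d-1$.

The data form a probability vector $y$ on $\Omega$. We call them *exact* if $y=\mathcal M(\rho_\star)$, where $\rho_\star$ is the true state. With $p=\mathcal M(AA^\dagger)$, the three losses are

$$
g_{\rm LS}(A)=|\Omega|\,\|p-y\|_2^2,\qquad
g_{\rm SQ}(A)=\|\sqrt p-\sqrt y\|_2^2,\qquad
g_{\rm ML}(A)=\sum_z y_z\log\frac{y_z}{p_z}.
$$

As in [1], each is minimized over

$$
\mathcal C=\{A\in\mathbb C^{d\times r}:\|A\|_F\le1\}.
$$

A local minimizer is *spurious* if it is not a global one.

## III. Projected Factored Gradient Descent on frequencies

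*The factor as a function of the outcome.* We identify $a\in\mathbb C^d$ with the function $a(z)=\phi_z^\dagger a$. This embeds $\mathbb C^d$ isometrically as a subspace $\mathcal H\subseteq\mathbb C^\Omega$. Let $P$ be the orthogonal projection onto $\mathcal H$, and let $Q=I-P$. Both act coordinatewise on vector-valued functions $F$, for which $\|F\|^2=\sum_z|F(z)|^2$. A factor becomes the function $A(z)=\phi_z^\dagger A\in\mathbb C^r$, and

$$
g_{\rm SQ}(A)=\|A\|^2-2\sum_z\sqrt{y_z}\,|A(z)|+1. \tag{2}
$$

Call $A$ *regular* if $A(z)\neq0$ whenever $y_z>0$. The loss is smooth near regular points. A *second-order point* is a regular point with zero gradient and positive semidefinite Hessian. Every local minimizer of $g_{\rm SQ}$ over $\mathcal C$ is a second-order point (Appendix A.2).

*The iteration.* Put $W(z)=A(z)/|A(z)|$, with an arbitrary unit vector where $A(z)=0$. For the square-root loss, the update of [1] with step size $\eta\in(0,1)$ is $A_{t+1}=T(A_t)$, where

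$$
T(A)=A-\tfrac\eta2\nabla g_{\rm SQ}(A)=(1-\eta)A+\eta\,P(\sqrt y\,W). \tag{3}
$$

This is a convex combination of points of $\mathcal C$, so the projection onto $\mathcal C$ is never active.

### A. Theoretical guarantees for pure states

The following property takes the place of RIP.

**Definition 1 (Squaring property).** A measurement has the squaring property with constant $\kappa$ if

$$
\|Q(\psi\,U\otimes U)\|^2\le\kappa\,\|Q(\psi\,U)\|^2
$$

for every $\psi\in\mathcal H$, every $r$, and every function $U$ from $\Omega$ to the unit sphere of $\mathbb C^r$. All products are pointwise in $z$.

RIP prevents distant states from having similar data. The squaring property allows this. It requires only that whenever multiplying $\psi$ by $U$ nearly gives a valid factor, so does multiplying by $U\otimes U$. Its advantage is that the constants *add* under tensor products, whereas condition numbers multiply.

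**Proposition 2.** The full design has the squaring property with $\kappa=70n$. The star design has it with $\kappa=210$.

**Theorem 3 (Landscape).** Suppose that the measurement has the squaring property with constant $\kappa$. Let $r\ge\kappa$ and $\theta=\sqrt{\kappa/(r+1)}$. For every probability vector $y$, every second-order point $A$ of $g_{\rm SQ}$ satisfies

$$
\sqrt{g_{\rm SQ}(A)}\le\frac{1+\theta}{1-\theta}\;\min_{\psi\in\mathbb C^d}\Big\|\sqrt{\mathcal M(\psi\psi^\dagger)}-\sqrt y\Big\|_2 .
$$

Thus every local minimum explains the data nearly as well as the best pure state does, whatever the errors in the data. The next theorem removes the need for a special initialization.

**Theorem 4 (Convergence).** Fix a measurement, data $y$, and $\eta\in(0,1)$. For Lebesgue-almost every $A_0\in\mathcal C$, all iterates of (3) are regular, and they converge to a second-order point.

**Corollary 5.** Let the data be exact for a pure state $\psi$, and let $\eta\in(0,1)$. The following hold for almost every $A_0\in\mathcal C$.

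1. For the full design with $r\ge70n$, we have $A_tA_t^\dagger\to\psi\psi^\dagger$.
2. For the star design with $r\ge210$, we have $g_{\rm SQ}(A_t)\to0$. If the support of $\psi$ in the computational basis is connected in the hypercube, then also $A_tA_t^\dagger\to\psi\psi^\dagger$.

*Proof.* By the three preceding results, the limit $A$ has zero loss. Part 1 then follows from (1).

The star design determines the entries $\rho_{xx'}$ for equal or adjacent strings $x,x'$. Hence the rows $A_x$ vanish off the support of $\psi$. On the support, the vectors $A_x/\psi_x$ have norm one, and adjacent ones have inner product one. They are therefore all equal. ∎

The star design lies in the compressed regime of [1]. It uses $O(d\log d)$ frequencies, and with $r=210$ one iteration costs $O(d\log d)$ operations.

### B. One column is not enough

From now on we use the full design and exact data. Consider the cycle of $2n$ strings

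$$
0^n,\ 10^{n-1},\ 110^{n-2},\ \dots,\ 1^n,\ 01^{n-1},\ \dots,\ 0^{n-1}1,
$$

denoted $x_j$ for $j\in\mathbb Z_{2n}$, and the states

$$
\psi_q=\frac1{\sqrt{2n}}\sum_j e^{i\pi qj/n}|x_j\rangle .
$$

**Theorem 6.** There is $c>0$ such that the following holds for all large $n$. Let $\rho_\star=\psi_0\psi_0^\dagger$ and $r=1$. For each integer $q$ with $0<|q|\le c\sqrt n$, each of $g_{\rm LS}$ and $g_{\rm SQ}$ has a spurious local minimizer whose amplitudes wind $q$ times around zero along the cycle.

### C. Rank two can require exponentially many columns

Below, $\|\cdot\|_1$ denotes the trace norm for matrices and the $\ell_1$ norm for vectors.

**Theorem 7.** There is $c>0$ such that the following holds for all large $n$ and all $2\le r\le d^c$. There are density matrices $\rho_\star$ of rank two and $\rho_\circ$ of rank $r$, with orthogonal supports and $\lambda_{\max}(\rho_\star)\ge1-d^{-c}$. For exact data from $\rho_\star$ and each $g\in\{g_{\rm LS},g_{\rm SQ},g_{\rm ML}\}$:

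1. Every $A\in\mathcal C$ with $g(A)\le d^{-1/400}$ satisfies $\|AA^\dagger-\rho_\star\|_1\le d^{-c}$ or $\|AA^\dagger-\rho_\circ\|_1\le d^{-c}$.
2. There is a spurious local minimizer of the second kind, with $g(A)\le d^{-1/200}$.

This minimizer has fidelity at most $d^{-c}$ with the true state. Along any continuous path from it to a global minimizer, the loss must grow by a factor of at least $d^{1/400}$.

A descent method whose steps have Frobenius length at most $1/2$ cannot jump the barrier either, because $\|AA^\dagger-BB^\dagger\|_1\le2\|A-B\|_F$ on $\mathcal C$. In particular, iteration (3) with $\eta\le1/4$ fails from a set of starting points of positive measure.

The proof shows that complete tomography on $O(\log N)$ qubits can simulate any $N\times N$ positive semidefinite completion problem with known diagonal (Lemma 9).

## IV. Related work

Under RIP, factored least squares has no spurious local minima [5], and the sharp RIP constant in rank one is known [6]. Zhang [7] showed that poor conditioning can be offset by taking $r>\frac14(L/\mu-1)^2\,\mathrm{rank}(\rho_\star)$, where $L/\mu$ is the condition number. For the full design this exceeds $d$ once $n\ge3$. Recent work on factored QST includes structured factorizations [8] and rank-one descent without RIP [9]. We know of no earlier landscape guarantee for the full design that covers all pure states with a subexponential number of columns.

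For pure states, our problem is an instance of phase retrieval. The quantity $\|Q(\sqrt y\,W)\|^2$ is the PhaseCut objective [10]. The closest positive results are those of McRae [11], who proved general inequalities for second-order points of overparametrized intensity and amplitude losses, and deduced benign landscapes for Gaussian and sub-Gaussian measurements.

Related results on synchronization give benign landscapes when $r$ exceeds a condition number [12], which here is exponential for GHZ states. No such number is needed when the cost is a graph Laplacian [13], but our cost has complex couplings. The averaged test directions in the proof of Theorem 3 come from [13]. The new ingredient is the squaring property and its tensorization, for which we use the Efron–Stein inequality.

Passing from local to global phase information is also central to Gabor phase retrieval [14] and to the certification protocol of Huang, Preskill and Soleimanifar [15], whose measurement is our star design. Those results depend on a Cheeger constant or a spectral gap of the state. Theorem 3 does not. The uniqueness argument in Corollary 5 is the one used for strictly complete measurements [16].

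Theorem 6 adapts the twisted states of oscillator rings [17]. Yalçın *et al.* [18] obtained spurious minima in matrix completion by perturbing instances that have several isolated solutions, and Theorem 7 uses the same principle. In [6, 7, 18] the measurement is designed to cause failure. Here it is fixed and complete, and only the state is chosen. Our encoding borrows the idea of a clock register from [19].

## V. Summary and conclusions

For the square-root loss and complete Pauli data, the number of columns that excludes spurious minima for all pure states lies between $2$ and $70n$ when $n$ is large. For states of rank two it is exponential in $n$, for each of the three losses.

The negative results concern these losses and do not say that tomography is hard. With complete data one can invert $\mathcal M$ and project [4].

Several questions are not settled here. Theorem 4 gives no convergence rate. We do not know whether a constant number of columns suffices for the full design, or whether Theorem 3 has an analogue for $g_{\rm LS}$ or $g_{\rm ML}$. Our constants are not optimized, and Theorems 6 and 7 are asymptotic.

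## Appendix A: Theory for pure states

**Notation.** We write $\langle u,v\rangle=\sum_j\bar u_jv_j$. In this appendix, $g=g_{\rm SQ}$.

### 1. Proof of Proposition 2

**Lemma 8.** On one qubit, the full design has the squaring property with $\kappa=70$.

*Proof.* We first show that every Hermitian $2\times2$ matrix satisfies

$$
\|\Delta\|_{\rm op}\le\tfrac32\|\mathcal M(\Delta)\|_1. \tag{4}
$$

Write $\Delta=t_0I+t_1X+t_2Y+t_3Z$ and $M_s=\max(|t_0|,|t_s|)$. Without loss of generality, $M_1\ge M_2\ge M_3$. Then $\|\mathcal M(\Delta)\|_1=\frac23\sum_sM_s$, while

$$
\|\Delta\|_{\rm op}\le M_3+\sqrt{M_1^2+M_2^2+M_3^2}\le M_3+M_1+M_2 .
$$

This proves (4).

By homogeneity, assume $\|\psi\|=1$. Put $F=\psi U$, $B=PF$, $E=QF$ and $\epsilon=\|E\|$, and regard $B$ also as a $2\times r$ matrix. Since $|F(z)|=|\psi(z)|$, inequality (4) and Cauchy–Schwarz give

$$
\|\psi\psi^\dagger-BB^\dagger\|_{\rm op}\le\tfrac32\sum_z\big||F(z)|^2-|B(z)|^2\big|\le3\epsilon .
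$$

Let $m=\sum_z|\psi(z)|^2U(z)=\psi^\dagger B$, so that $|m|\le1$. The function $z\mapsto\langle m,B(z)\rangle$ is $BB^\dagger\psi$. Hence

$$
\psi\,(1-\langle m,U\rangle)=(\psi\psi^\dagger-BB^\dagger)\psi-\langle m,E\rangle .
$$

The first term on the right lies in $\mathcal H$ and the second in $\mathcal H^\perp$. The left side therefore has norm at most $\sqrt{10}\,\epsilon$.

Pointwise, $|U-m|^2\le2|1-\langle m,U\rangle|$. It follows that

$$
\|\psi\,(U-m)\otimes(U-m)\|\le2\sqrt{10}\,\epsilon .
$$

Finally,

$$
\psi\,U\otimes U=\psi\,(U-m)\otimes(U-m)+F\otimes m+m\otimes F-\psi\,m\otimes m .
$$

The projection $Q$ annihilates the last term. Thus $\|Q(\psi\,U\otimes U)\|\le(2\sqrt{10}+2)\epsilon$, and $(2\sqrt{10}+2)^2<70$. ∎

*The full design.* Here $P=P_1\cdots P_n$, where the commuting projections $P_i$ act on the individual coordinates $z_i$. With $Q_i=I-P_i$, we have

$$
Q_i\preceq Q\preceq\sum_{j} Q_j .
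$$

When all coordinates except $z_i$ are fixed, $\psi$ restricts to an element of the one-qubit space $\mathcal H$. Applying Lemma 8 to each restriction and summing gives

$$
\|Q(\psi\,U\otimes U)\|^2\le\sum_i\|Q_i(\psi\,U\otimes U)\|^2\le70\sum_i\|Q_i(\psi U)\|^2\le70n\,\|Q(\psi U)\|^2 .
$$

*The star design.* Given a function $F$ on $\Omega$, put

$$
F_s=\pi_s^{-1/2}\sum_b|s,b\rangle\otimes F(s,b).
$$

For a factor $B$ we have $\|F-B\|^2=\sum_s\pi_s\|F_s-B\|^2$. So $\|QF\|^2$ is the variance of $F_s$ under $\pi$.

Let $v_i(F)$ be the variance of $F_s$ over the three settings available when qubit $i$ is picked. Each such triple contains the all-$Z$ setting $s_0$. The mean squared distance of three points from one of them is at most three times their variance. Together with the law of total variance, this gives

$$
\frac1n\sum_iv_i(F)\le\|QF\|^2\le\sum_s\pi_s\|F_s-F_{s_0}\|^2\le\frac3n\sum_iv_i(F).
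$$

Each $v_i$ splits into one-qubit variances, one for every outcome of the other $n-1$ qubits. Lemma 8 gives $v_i(\psi\,U\otimes U)\le70\,v_i(\psi U)$, and $\kappa=210$ follows. ∎

### 2. Proof of Theorem 3

*Local minimizers are second-order points.* If $\|A\|=1$, then $g(tA)=t^2-2\beta t+1$ for $t\ge0$, with $\beta\le1$. Projecting onto $\mathcal C$ therefore never increases $g$. So a local minimizer over $\mathcal C$ is an unconstrained local minimizer.

If $A(z)=0$ and $y_z>0$, then (2) and convexity of the norm give

$$
g(A+V)+g(A-V)-2g(A)\le2\|V\|^2-4\sqrt{y_z}\,|V(z)| .
$$

This is negative for small multiples of any $V$ with $V(z)\neq0$. Local minimizers are thus regular, and so they are second-order points.

*Optimality conditions.* Let $A$ be a second-order point. A zero gradient means $A=P(\sqrt y\,W)$. Hence $\|A\|^2=\sum_z\sqrt{y_z}\,|A(z)|$, and

$$
g(A)=\|Q(\sqrt y\,W)\|^2=\sum_z\big(y_z-\sqrt{y_z}\,|A(z)|\big). \tag{5}
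$$

For a perturbation $V\in\mathbb C^{d\times r}$, put $V^\perp=V-\mathrm{Re}\langle W,V\rangle W$ pointwise. By (2), the Hessian condition reads

$$
\sum_{z:\,y_z>0}\frac{\sqrt{y_z}}{|A(z)|}\,|V^\perp(z)|^2\le\|V\|^2. \tag{6}
$$

Let $\Xi:\Omega\to\mathbb C^r$ satisfy $\mathrm{Re}\langle W,\Xi\rangle=0$ pointwise, and take $V=P(\sqrt y\,\Xi)$. Cauchy–Schwarz and (6) give

$$
\|V\|^2=\sum_z\sqrt{y_z}\,\mathrm{Re}\langle V^\perp(z),\Xi(z)\rangle
\le\|V\|\Big(\sum_z\sqrt{y_z}\,|A(z)|\,|\Xi(z)|^2\Big)^{1/2}.
$$

Subtracting the resulting bound on $\|V\|^2$ from $\|\sqrt y\,\Xi\|^2$, we obtain

$$
\|Q(\sqrt y\,\Xi)\|^2\ge\sum_z\big(y_z-\sqrt{y_z}\,|A(z)|\big)|\Xi(z)|^2. \tag{7}
$$

*Test directions.* Fix $\psi$, and write $\psi(z)=|\psi(z)|\,\omega(z)$ with $|\omega(z)|=1$. Put

$$
U=\bar\omega W,\qquad\chi=\sqrt y\,\omega,\qquad\nu=\|\chi-\psi\|=\Big\|\sqrt y-\sqrt{\mathcal M(\psi\psi^\dagger)}\Big\|_2 .
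$$

Let $e_1,\dots,e_r$ be the standard basis of $\mathbb C^r$, and define

$$
\Xi_j=\omega\,(e_j-U_jU),\qquad\Xi'_j=i\omega\,(e_j+U_jU).
$$

Their inner products with $W$ are $\bar U_j-U_j$ and $i(\bar U_j+U_j)$. Both are purely imaginary, so (7) applies.

The parallelogram law gives $\frac12\sum_j(|\Xi_j|^2+|\Xi_j'|^2)=r+1$ at every $z$. Sum (7) over these $2r$ directions, and use (5) and the parallelogram law again. This yields

$$
(r+1)\,g(A)\le r\|Q\chi\|^2+\|Q(\chi\,U\otimes U)\|^2. \tag{8}
$$

We have $\|Q\chi\|\le\nu$. Since $\chi U=\sqrt y\,W$, we also have $\|Q(\psi U)\|\le\sqrt{g(A)}+\nu$. The squaring property now gives

$$
\|Q(\chi\,U\otimes U)\|\le\nu+\sqrt\kappa\,\big(\sqrt{g(A)}+\nu\big).
$$

Insert these bounds into (8) and apply the triangle inequality in $\mathbb R^2$:

$$
\sqrt{(r+1)\,g(A)}\le\sqrt{r+1}\,\nu+\sqrt\kappa\,\big(\sqrt{g(A)}+\nu\big).
$$

Rearranging proves the theorem. ∎

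### 3. Proof of Theorem 4

We use two standard results.

- *Łojasiewicz inequality* [20]. Let $g$ be continuous and semialgebraic, and let $B$ be any point. There are $C>0$ and $\vartheta\in(0,1)$ such that $|g-g(B)|^\vartheta\le C\|\nabla g\|$ at all smooth points near $B$.
- *Center-stable manifold theorem* [21, Theorem III.7]. Let a smooth local diffeomorphism fix $B$, and let its derivative at $B$ have an eigenvalue of modulus greater than one. Then, for some neighborhood of $B$, the points whose forward orbits stay in that neighborhood form a null set.

The second result is applied as in [22]. Nonregular points need a separate argument.

*The iterates are regular.* On the regular set, $T$ is the gradient of the strongly convex function

$$
\tfrac{1-\eta}2\|A\|^2+\eta\sum_z\sqrt{y_z}\,|A(z)| .
$$

Thus $DT\succeq(1-\eta)I$ and $\|T(A)-T(A')\|\ge(1-\eta)\|A-A'\|$. It follows that $T$ is injective and that preimages of null sets are null. The nonregular set is a finite union of proper subspaces, so almost every orbit avoids it.

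*The iterates converge.* Since $g(A)-\|A\|^2$ is concave,

$$
g(A_t)-g(A_{t+1})\ge\big(\tfrac2\eta-1\big)\|A_{t+1}-A_t\|^2\ge\tfrac12\|\nabla g(A_t)\|\,\|A_{t+1}-A_t\| .
$$

Let $B$ be a cluster point, and put $\delta_t=g(A_t)-g(B)$, which decreases to zero. If some $\delta_t=0$, the sequence is constant from then on. Otherwise, whenever $A_t$ is near $B$, the Łojasiewicz inequality gives

$$
\|A_{t+1}-A_t\|\le\frac{2C}{1-\vartheta}\big(\delta_t^{1-\vartheta}-\delta_{t+1}^{1-\vartheta}\big).
$$

These bounds telescope. Once the orbit is close enough to $B$, it stays near $B$ and converges to it. If $B$ is regular, it is a fixed point of $T$ and hence a critical point.

*Bad limits are avoided.* Call $B$ bad if it is nonregular, or if it is a regular critical point whose Hessian has a negative eigenvalue. We claim that each bad $B$ has a neighborhood $\mathcal N$ for which the set $\mathcal N_\infty$ of points with regular orbits contained in $\mathcal N$ is null.

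For regular $B$, this is the center-stable manifold theorem.

For nonregular $B$, choose $z$ with $B(z)=0$ and $y_z>0$. The quadratic form of $DT(A)$ is $(1-\eta)\|V\|^2$ plus $\eta$ times the left side of (6). Taking $V=i\phi_zW(z)$ shows that its largest eigenvalue tends to infinity as $A\to B$. Its other eigenvalues are at least $1-\eta$. So $\det DT\ge2$ at the regular points of a small ball $\mathcal N$ around $B$. Since $T$ is injective and maps $\mathcal N_\infty$ into itself, $\mathrm{vol}(\mathcal N_\infty)\ge2\,\mathrm{vol}(\mathcal N_\infty)$. This proves the claim.

Countably many such neighborhoods cover the bad points. An orbit that converges to a bad point eventually enters one of the corresponding null sets. The starting points of these orbits therefore form a null set. ∎

## Appendix B: Proof of Theorem 6

For $a\in\mathcal C$, write $a_j=\langle x_j|a\rangle$ and $\Delta=aa^\dagger-\rho_\star$. For the square-root loss, put $\lambda(a)=g_{\rm SQ}(a)$. For ordinary least squares, put

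$$
\lambda(a)=\big(\mathbb E_S\|\Delta_S\|_F^2\big)^{1/2},
$$

where $S\subseteq[n]$ is uniformly random. By (1), this is an increasing function of $g_{\rm LS}(a)$.

We prove two claims for each loss.

1. If $\lambda(a)\le1/(200n)$, then $\mathrm{Re}(a_j\bar a_{j-1})>0$ for all $j$.
2. If $|q|\le c\sqrt n$, then $\lambda(\psi_q)<1/(200n)$.

By Claim 1, the winding number $\frac1{2\pi}\sum_j\arg(a_j/a_{j-1})$ is continuous and integer-valued on the compact set $\{a\in\mathcal C:\lambda(a)\le1/(200n)\}$. Minimize $\lambda$ over the part of this set with winding number $q$. By Claim 2 the minimum is strictly below the threshold, so the minimizer is a local minimizer over $\mathcal C$. Global minimizers are multiples of $\psi_0$, which has winding number zero. The theorem follows.

### 1. Proof of Claim 1

The strings $x_{j-1}$ and $x_j$ differ only at qubit $j$, taken modulo $n$. They are the only strings of the cycle that agree with $x_j$ at both cyclic neighbors of that qubit. Let $R$ project onto all strings with this agreement, and let $R'$ project onto $x_{j-1}$ and $x_j$. It suffices to show that

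$$
|a_j-a_{j-1}|^2<|a_j|^2+|a_{j-1}|^2=\|R'a\|^2 .
$$

*Square-root loss.* Every event $E\subseteq\Omega$ satisfies $|\sqrt{p(E)}-\sqrt{y(E)}|\le\sqrt\lambda$. We use three events.

- $E_1$: both neighbors are measured in $Z$ and agree with $x_j$. Here $p(E_1)=\|Ra\|^2/9$ and $y(E_1)=1/(9n)$. So $\|Ra\|^2\ge\frac1{2n}-9\lambda$.
- $E_2$: the event $E_1$ occurs, and qubit $j$ is measured in $X$ with outcome $-1$. Here $y(E_2)=0$ and $p(E_2)\ge|a_j-a_{j-1}|^2/54$.
- $E_3$: the event $E_1$ occurs, and some qubit other than $j$ is measured in $Z$ and disagrees with $x_j$. Here $y(E_3)=0$ and $p(E_3)\ge\|(R-R')a\|^2/27$.

Hence $|a_j-a_{j-1}|^2\le54\lambda$ and $\|R'a\|^2\ge\frac1{2n}-36\lambda$, which suffices.

*Ordinary least squares.* Let $\mathbb E'$ denote expectation conditioned on $S$ containing qubit $j$ and its two neighbors. Then $\mathbb E'\|\Delta_S\|_F\le3\lambda$.

Define $R_S$ and $R'_S$ as above on the qubits in $S$. Let $b_S$ be the vector obtained from $a$ by fixing the qubits outside $S$ to their values in $x_j$. Then $(aa^\dagger)_S\succeq b_Sb_S^\dagger$.

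The marginal $(\rho_\star)_S$ annihilates the range of $R_S-R_S'$. It also annihilates the difference of the basis vectors given by the restrictions of $x_j$ and $x_{j-1}$ to $S$. Therefore

$$
\tfrac12|a_j-a_{j-1}|^2\le\|\Delta_S\|_F,\qquad
\|(R_S-R'_S)b_S\|^2\le\|\Delta_S\|_F .
$$

In addition, $\mathrm{Tr}\big(R_S'(aa^\dagger)_S\big)\ge\frac1n-2\|\Delta_S\|_F$.

For a string $x$ in the range of $R$, let $\mu(x)$ count its disagreements with $x_j$ away from qubit $j$. Summing over these strings,

$$
\mathbb E'\,\mathrm{Tr}\big(R_S'(aa^\dagger)_S\big)=\sum_x2^{-\mu(x)}|\langle x|a\rangle|^2,\qquad
\mathbb E'\|(R_S-R_S')b_S\|^2=\sum_{\mu(x)\ge1}2^{-\mu(x)}|\langle x|a\rangle|^2 .
$$

The difference of the two sums is $\|R'a\|^2$. Thus $\|R'a\|^2\ge\frac1n-9\lambda$ and $|a_j-a_{j-1}|^2\le6\lambda$, which again suffices. ∎

### 2. Proof of Claim 2

*Square-root loss.* Fix a setting that contains a $Z$. Cut the cycle between $x_{j-1}$ and $x_j$ whenever qubit $j$ is measured in $Z$. Different arcs give different $Z$ outcomes, so multiplying each arc by a phase does not change the outcome distribution.

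Choose these phases so that $\psi_q$ agrees with $\psi_0$ at the start of each arc. The loss for this setting is at most the squared distance between the resulting vectors. This is at most $\frac1{2n}\sum_j(\pi qt_j/n)^2$, where $t_j$ is the distance from $j$ back to the start of its arc.

Over a random setting, $\Pr(t_j\ge t)\le(2/3)^t$, so $\mathbb E\,t_j^2\le10$. Including the settings with no $Z$, we get

$$
\lambda(\psi_q)\le10\pi^2q^2/n^2+2(2/3)^n .
$$

*Ordinary least squares.* If $j$ and $l$ have cyclic distance $t$, then $x_j$ and $x_l$ differ on $t$ qubits. The corresponding entry of $\Delta$ has modulus at most $\pi|q|t/(2n^2)$. It survives the partial trace with probability $2^{-t}$.

For $0<t<n$, at most four ordered pairs differ on a given set of qubits. For $t=n$, distinct surviving pairs give distinct entries. So each entry of $\Delta_S$ is a sum of at most four terms, and

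$$
\lambda(\psi_q)^2\le4\cdot4n\sum_{t\ge1}\frac{\pi^2q^2t^2}{4n^4}\,2^{-t}=\frac{24\pi^2q^2}{n^3}.
$$

Both bounds imply Claim 2 for small $c$ and large $n$. ∎

## Appendix C: Proof of Theorem 7

Given a graph on $[N]$, call an entry of an $N\times N$ matrix *observed* if it is diagonal or corresponds to an edge.

### 1. Matrix completion inside complete tomography

**Lemma 9.** Fix a graph on $[N]$, and suppose that $k=\lceil\log_2(N^2(n+1))\rceil\le n/1000$. There is an isometry $J:\mathbb C^N\to\mathbb C^d$ with the following properties for every $N\times N$ density matrix $\sigma$.

1. If a density matrix $\sigma'$ has the same observed entries as $\sigma$, then
$$6^n\|\mathcal M(J(\sigma'-\sigma)J^\dagger)\|_2^2\le d^{-1/50}.$$
2. Let $\rho\succeq0$ satisfy $\mathrm{Tr}\rho\le1$ and $\|\mathcal M(\rho-J\sigma J^\dagger)\|_1\le\tau\le1$. Put $\sigma'=J^\dagger\rho J$. Then $\|\rho-J\sigma'J^\dagger\|_1$ and the moduli of all observed entries of $\sigma'-\sigma$ are at most $(Nn)^C\tau^{1/4}$, where $C$ is an absolute constant.

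*Proof.* Let $m=n-k$. The first $k$ qubits store a label $\ell=(\alpha,\beta,i)$, with $\alpha,\beta\in[N]$ and $0\le i\le m$.

Choose uniformly random strings $c_\alpha,c_{\alpha\beta}\in\{0,1\}^m$. They are independent, except that $c_{\alpha\beta}=c_{\beta\alpha}$ when $\alpha\beta$ is an edge. Let $f(\alpha,\beta,i)$ consist of the first $i$ bits of $c_{\alpha\beta}$ followed by the last $m-i$ bits of $c_\alpha$.

If $\alpha\neq\alpha'$ are nonadjacent, then $f(\alpha,\beta,i)$ and $f(\alpha',\beta',i')$ are independent uniform strings. By Hoeffding's inequality, their Hamming distance is below $0.45m$ with probability at most $e^{-m/200}$. Since $4^ke^{-m/200}<1$, we can fix the strings so that all these distances are at least $0.45m$.

With $L=N(m+1)$, define

$$
|\hat\ell\rangle=|\ell\rangle|f(\ell)\rangle,\qquad
J|\alpha\rangle=L^{-1/2}\sum_{\ell=(\alpha,\beta,i)}|\hat\ell\rangle ,
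$$

where the sum runs over $\beta$ and $i$.

*Part 1.* The matrix $J(\sigma'-\sigma)J^\dagger$ is a combination of matrix units $|x\rangle\langle x'|$ whose strings are at distance at least $0.45m$. The moduli of its coefficients sum to at most $\sqrt2\cdot2^k$. For each such unit, the sum in (1) is at most $2^{n-0.45m}$. The triangle inequality bounds the quantity in question by

$$
2\cdot4^k(4/3)^n2^{-0.45m}\le d^{-1/50},
$$

where we used $\log_2(4/3)<0.416$ and $1\le k\le n/1000$.

*Part 2.* Put $\Delta=\rho-J\sigma J^\dagger$. A Pauli string of weight $w$ is measured by a fraction $3^{-w}$ of the settings, so its trace against $\Delta$ has modulus at most $3^w\tau$. Expanding in Pauli strings, every operator $O$ on $k+1$ qubits with $\|O\|_{\rm op}\le1$ satisfies

$$
|\mathrm{Tr}(O\Delta)|\le\tau_1:=10^{k+1}\tau. \tag{9}
$$

We also use the following consequence of Cauchy–Schwarz, valid for any projector $\Pi$:

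$$
\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{\mathrm{Tr}\big((I-\Pi)\rho\big)}. \tag{10}
$$

Let $\Pi$ project onto the span of the vectors $|\hat\ell\rangle$. A string outside this span either has an unused label, or disagrees with $f(\ell)$ at one of $m$ positions. Each of these $m+1$ conditions is a projector on at most $k+1$ qubits that annihilates $J$. By (9), $\mathrm{Tr}((I-\Pi)\rho)\le n\tau_1$.

Call $\ell$ and $\ell'$ *close* if $f(\ell)$ and $f(\ell')$ agree outside a single position $i$. In that case the operator

$$
O=|\ell\rangle\langle\ell'|\otimes|f(\ell)_i\rangle\langle f(\ell')_i|
$$

acts on $k+1$ qubits, and $\Pi O\Pi=|\hat\ell\rangle\langle\hat\ell'|$. By (9) and (10),

$$
|\langle\hat\ell'|\Delta|\hat\ell\rangle|\le\tau_2:=\tau_1+2\sqrt{n\tau_1}\qquad\text{for close }\ell,\ell'. \tag{11}
$$

If close labels share the same $\alpha$, then $J^\dagger$ annihilates $|\hat\ell\rangle-|\hat\ell'\rangle$. So (11) gives

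$$
\big\|\rho^{1/2}\big(|\hat\ell\rangle-|\hat\ell'\rangle\big)\big\|\le2\sqrt{\tau_2}.
$$

Any two labels with the same $\alpha$ are joined by a chain of at most $2m+1\le2n$ close pairs, passing through $i=0$. Moreover, $JJ^\dagger|\hat\ell\rangle$ is the average of the vectors $|\hat\ell'\rangle$ with that $\alpha$. Hence $\|\rho^{1/2}(\Pi-JJ^\dagger)|\hat\ell\rangle\|\le4n\sqrt{\tau_2}$. Summing the squares over $\ell$ gives

$$
\mathrm{Tr}\big((I-JJ^\dagger)\rho\big)\le n\tau_1+2^{k+4}n^2\tau_2 .
$$

Since $2^k\le2N^2(n+1)$, applying (10) to $JJ^\dagger$ proves the bound on $\|\rho-J\sigma'J^\dagger\|_1$.

Finally, if the entry $\alpha\beta$ is observed, then $(\alpha,\beta,m)$ and $(\beta,\alpha,m)$ are close. The corresponding entry of $J(\sigma'-\sigma)J^\dagger$ is $(\sigma'-\sigma)_{\alpha\beta}/L$. The remaining bound follows from (11). ∎

### 2. A completion problem with two isolated low-rank solutions

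Let $K=r+1\ge3$. Take $N=3K$ vertices $u_j,v_j,w_j$, indexed by $j\in\mathbb Z_K$. Join $u_j$ to $v_l$ whenever $j\neq l$. Join $w_j$ to $u_j$, $v_j$, $u_{j+1}$ and $v_{j+1}$.

Let $a_1,\dots,a_K\in\mathbb R^r$ be the unit vectors of a regular simplex. Their sum is zero, and their pairwise inner products are $-1/r$. Let $s,s'\in\mathbb R^2$ be unit vectors with $\langle s,s'\rangle=-1/r$. Define $G_\star$ and $G_\circ$ as the Gram matrices of the following two assignments.

| | $u_j$ | $v_j$ | $w_j$ | rank |
|---|---|---|---|---|
| $G_\star$ | $s$ | $s'$ | $s+s'$ | $2$ |
| $G_\circ$ | $a_j$ | $a_j$ | $a_j+a_{j+1}$ | $r$ |

The two matrices have the same observed entries.

**Lemma 10.** Let $G\succeq0$ have observed entries within $\delta\le1$ of those of $G_\star$. Then, for some real $t$, every entry of $G-tG_\star-(1-t)G_\circ$ is $O(K\sqrt\delta)$.

*Proof.* Write $G$ as the Gram matrix of vectors, again called $u_j,v_j,w_j$. All have norm at most $2$.

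The vertices $w_j,u_j,v_{j+1}$ form a triangle. So $|w_j-u_j-v_{j+1}|^2$ is a signed sum of nine observed entries, and this sum vanishes for $G_\star$. Thus $|w_j-u_j-v_{j+1}|\le3\sqrt\delta$. Likewise, $|w_j-u_{j+1}-v_j|\le3\sqrt\delta$. Consequently, $u_j-v_j$ changes by at most $6\sqrt\delta$ from one index to the next.

Put $h=u_1-v_1$, and write $\approx$ for equality up to $O(K\sqrt\delta)$. Then

$$
v_j\approx u_j-h,\qquad w_j\approx u_j+u_{j+1}-h. \tag{12}
$$

For $j\ne l$, the edge $u_jv_l$ gives $\langle u_j,u_l\rangle\approx\langle u_j,h\rangle-1/r$. Exchanging $j$ and $l$ shows that $\langle u_j,h\rangle\approx\overline{\langle u_l,h\rangle}$. Since $K\ge3$, all these numbers are approximately equal and approximately real. From $|v_j|^2\approx|u_j|^2$, their common value is approximately $\zeta=|h|^2/2$.

We have found

$$
|u_j|^2\approx1,\qquad\langle u_j,u_l\rangle\approx\zeta-1/r,\qquad\langle u_j,h\rangle\approx\zeta,\qquad|h|^2=2\zeta .
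$$

By (12), $G\approx G(\zeta)$ entrywise, for a fixed affine function $G(\cdot)$. The case $\delta=0$ shows that $G(0)=G_\circ$ and $G(1+1/r)=G_\star$. Take $t=\zeta/(1+1/r)$. ∎

### 3. Conclusion of the proof

*The two states.* Put $\varepsilon=d^{-c}$. Let $D$ be the diagonal matrix equal to $1$ on the vertices $u_j$ and to $\varepsilon$ on the others. The matrices $DG_\star D$ and $DG_\circ D$ have the same trace,

$$
\Theta=K\big(1+(3-2/r)\varepsilon^2\big)\le4K .
$$

For small $c$ and large $n$, Lemma 9 applies to our graph. Define

$$
\rho_\star=\Theta^{-1}JDG_\star DJ^\dagger,\qquad\rho_\circ=\Theta^{-1}JDG_\circ DJ^\dagger .
$$

Since $\sum_ja_j=0$, we have $G_\star D^2G_\circ=0$, so the supports are orthogonal. Testing with the uniform vector on the vertices $u_j$ gives $\lambda_{\max}(\rho_\star)\ge K/\Theta\ge1-3\varepsilon^2\ge1-d^{-c}$.

Also, $ss^\top+s's'^\top\succeq I/2$ and $\sum_ja_ja_j^\top=(K/r)I$. The nonzero eigenvalues of $\rho_\star$ are therefore at least $\varepsilon^2/8$, and those of $\rho_\circ$ are at least $1/(4r)$.

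*Part 1.* Cauchy–Schwarz gives $g_{\rm LS}\ge\|p-y\|_1^2$ and $g_{\rm SQ}\ge\frac14\|p-y\|_1^2$. On $\mathcal C$ we also have $g_{\rm ML}\ge2-2\sum_z\sqrt{p_zy_z}\ge g_{\rm SQ}$. So, for large $n$, the bound $g(A)\le d^{-1/400}$ implies

$$
\|p-y\|_1\le\tau:=d^{-1/1000}.
$$

Let $\Lambda$ denote a quantity of the form $(nd^c)^{C}$. The exponent $C$ may change from line to line, but it does not depend on $c$. Apply Lemma 9(2) to $\rho=AA^\dagger$. Then apply Lemma 10 to $G=\Theta D^{-1}J^\dagger\rho JD^{-1}$, with $\delta=\Lambda\tau^{1/4}$, which is at most $1$ for small $c$ and large $n$. For some real $t$, we obtain

$$
\|\rho-t\rho_\star-(1-t)\rho_\circ\|_1\le\Lambda\tau^{1/8}.
$$

The matrix $t\rho_\star+(1-t)\rho_\circ$ has $r+2$ singular values that are at least $\min(|t|,|1-t|)/\Lambda$. Since $\mathrm{rank}\,\rho\le r$, Weyl's inequality forces $\min(|t|,|1-t|)\le\Lambda\tau^{1/8}$.

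Thus $\rho$ is within $\Lambda d^{-1/8000}$ of $\rho_\star$ or of $\rho_\circ$ in trace norm. For a small enough absolute constant $c$ and large $n$, this is at most $d^{-c}$.

*Part 2.* Let $A_\circ\in\mathcal C$ be a factor of $\rho_\circ$. By Lemma 9(1),

$$
g_{\rm LS}(A_\circ)\le d^{-1/50},\qquad g_{\rm SQ}(A_\circ)\le\|\mathcal M(\rho_\circ)-y\|_1\le d^{-1/100}.
$$

For $g_{\rm ML}$ we must avoid very small probabilities. Add $d^{-2}\xi$ to the first column of $A_\circ$, where $\xi$ is a standard complex Gaussian vector. For each $z$, the new column has squared amplitude below $d^{-9}$ with probability at most $3^nd^{-5}$. Take a union bound over the $6^n$ outcomes and project onto $\mathcal C$. This gives $A'\in\mathcal C$ with $\|A'-A_\circ\|_F\le1/d$ and with all probabilities at least $d^{-10}$.

Since $y_z\log(y_z/p_z)\le\big(1+\log(1/p_z)\big)|y_z-p_z|$, we get $g_{\rm ML}(A')=O(nd^{-1/100})$.

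For each of the three losses, the compact set

$$
\mathcal O=\{A\in\mathcal C:\|AA^\dagger-\rho_\circ\|_1\le1\}
$$

therefore contains a point with loss at most $d^{-1/200}$. Each loss is lower semicontinuous, so it attains its minimum on $\mathcal O$.

By Part 1 and $\|\rho_\star-\rho_\circ\|_1=2$, a minimizer satisfies $\|AA^\dagger-\rho_\circ\|_1\le d^{-c}$. It lies in the interior of $\mathcal O$ relative to $\mathcal C$, so it is a local minimizer over $\mathcal C$. Its loss is positive because $\mathcal M$ is injective, while a factor of $\rho_\star$ has loss zero. It is therefore spurious. ∎
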